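# Collaborative Filtering in an Optimal Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive collaborative filtering, $n$ users try to learn their binary grades for $m$ objects by probing a few objects each and sharing the results. For $m=n$, Nisgav and Patt-Shamir showed that $O(\frac1\alpha\log^3 n)$ probes per user suffice to reconstruct, with $O(D)$ errors, the grades of every user who has $\alpha n$ users within distance $D$. We obtain the same guarantee with $O(\frac1\alpha\log n)$ probes, issued in only $O(\min\{\frac1\alpha,\frac{\log n}{\log\log n}\})$ non-adaptive stages. For constant $\alpha$, the number of stages is therefore constant. A variant tolerates any number of Byzantine users, at the same asymptotic cost when $D\le\alpha^2n$ or $\alpha$ is constant. Against Byzantine users we also prove a lower bound, which determines the trade-off between probes and stages over a wide range of parameters.

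## 1 Introduction

Suppose that each of $n$ users likes or dislikes each of $m$ objects, and that a grade is discovered only when its owner *probes* the object. Results are published on a billboard, so users with similar taste can divide the work, once they find out who is similar to whom. A user is *$(\alpha,D)$-prevalent* if at least $\alpha n$ users differ from her on at most $D$ objects each. The task is to estimate all grades of all prevalent users while keeping the *probe complexity*, the largest number of probes made by one user, small.

The best published bound we know for general $D$ is due to Nisgav and Patt-Shamir [8, Theorem 5]. When all users are honest, their Algorithm **A** makes $O(D)$ errors per prevalent user with $O(\frac1\alpha\lceil\frac mn\rceil\log^3(m+n))$ probes.[^1]

Probe complexity does not capture how often the system must wait for its users. In practice a system hands out questionnaires, collects the answers, and only then prepares the next questionnaires. We call one such cycle a *stage*. Already for $D=0$, the algorithms of [1, 4] halve the users and objects recursively, and take $\Theta(\log n)$ stages when $m=n$ and $\alpha$ is constant. We show that this growth with $n$ is unnecessary.

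[^1]: The theorem is printed with the factor $\lceil m/(nD)\rceil$. We use the factor $\lceil m/n\rceil$ from the introduction of [8], since the first step of Algorithm **A** already makes $\Theta(m\log(m+n)/(\alpha n))$ expected probes per user.

**Our contribution.** For every $\lambda\ge\log(m+n)$, we give a polynomial-time algorithm that makes $O(D)$ errors per prevalent user, using

$$O\Big(\frac1\alpha\Big(\frac mn\log(m+n)+\lambda\Big)\Big)\quad\text{probes per user} \tag{1}$$

and

$$O\Big(\min\Big\{\frac1\alpha,\ 1+\log_\lambda\Big(1+\frac{\alpha m}{D+1}\Big)\Big\}\Big)\quad\text{stages} \tag{2}$$

(Theorem 2). Nothing is assumed about the tastes of the other users. With the smallest $\lambda$, this saves a factor $\log^2(m+n)$ in probes over [8], and the number of stages is at most $\lceil8/\alpha\rceil+4$ for all $m$, $n$ and $D$.

A variant gives every prevalent user the same accuracy, within the same bound on stages, in the presence of any number of Byzantine users. It keeps the bound (1) if $D\le\alpha^2\max\{m,n\}$, and otherwise loses a factor of at most $O(1/\alpha)$. For $D>0$ this variant uses exhaustive search in its local computation.

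We then prove a lower bound against Byzantine users (Theorem 3). For $m=n$, under the conditions of Corollary 1, the number of stages needed with $k$ probes per user is

$$\Theta\Big(\min\Big\{\frac1\alpha,\ \frac{\log n}{\log(\alpha k)}\Big\}\Big).$$

The lower bound relies on dishonest users. Fewer stages may suffice when everyone is honest.

The main new idea is to arrange committees of users in a ring. Each committee repeatedly examines the few objects on which its successor is divided. Either the committee splits further, which can happen only $O(1/\alpha)$ times, or its own disputed objects settle those of its successor. Implications of the second kind chain along the entire ring in a single stage.

**Related work.** Awerbuch et al. [4] solved the case $D=0$ with logarithmic overhead, and Alon et al. [1] gave the first algorithms for $D>0$. Gilbert et al. [5] obtained $O(D)$ errors with $O(\alpha^{-2}\log^{3.5}n)$ probes, allowing $O(\alpha n)$ Byzantine users in an otherwise prevalent population. Besides Algorithm **A**, the paper [8] gives Algorithm **S**, which makes fewer than $2D$ errors with $O(\frac D\alpha\log^2n)$ probes. Our error constant is much larger than 2, and we have not optimized it.

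The special case in which all honest users have the same taste resembles the Download problem. Augustine et al. [3] solve that problem against a Byzantine majority, either in two rounds with an additive $\sqrt m$ in the query bound, or in $O(\log m)$ rounds with nearly optimal expected query cost. Their adversary may change the corrupted set between rounds and their peers use local coins, so the models differ.

We use several known ideas. Keeping the popular answers and probing positions that tell them apart appears in [1, 3, 4]. Reducing to the exact problem by random partitions and a majority vote is the method of Algorithm **S**. Trusting users who agree on a common sample is from [5, 8]. Majority decoding through an expanding graph comes from coding theory [2, 6]. Charging each delay to a disagreement is in the spirit of player elimination in secure computation [7].

**Organization.** Section 2 fixes the model. Section 3 treats $D=0$, and Section 4 treats general $D$. Section 5 proves the lower bound.

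## 2 Preliminaries

**Instances.** There is a set $P$ of $n$ users and a set $O$ of $m$ objects. An *honest* user $i$ has a taste $A_i\in\{0,1\}^O$ and answers according to it. The remaining users are *dishonest*. The tastes and the set of dishonest users are fixed before the execution. Dishonest users may collude and answer arbitrarily, knowing everything except future coin tosses. A missing answer counts as 0.

An honest user $i$ is *$(\alpha,D)$-prevalent* if at least $\alpha n$ honest users have tastes within Hamming distance $D$ of $A_i$. The algorithm is given $\alpha$ and the integer $D$. We write $v|_X$ for the restriction of $v$ to $X$.

**Algorithms.** In each *stage*, the algorithm tosses public coins and chooses a set of objects for each user, based on the coins and on the answers from earlier stages. All users then probe their sets and post the answers. At the end, the algorithm outputs an estimate for each user. Its *probe complexity* is the largest total number of probes requested from one user in any execution.

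**Notation.** Logarithms are binary unless a base is shown. We assume $m+n\ge4$ and put $\Lambda=\lceil\log(m+n)\rceil$. We fix an integer $\lambda\ge\Lambda$ and set

$$\ell=\lceil8/\alpha\rceil,\qquad w=\lambda\ell .$$

"With high probability" (w.h.p.) means with probability at least $1-(m+n)^{-c}$, for any desired constant $c$. The integer $a\ge16$ is a constant that is sufficiently large in terms of $c$.

For a sum $Y$ of independent indicators with mean $\mu$, and for $x>0$ and $\mu'\ge\mu$, we use the Chernoff bounds

$$\Pr[Y\ge x]\le(e\mu/x)^x,\qquad \Pr[Y\ge2\mu']\le e^{-\mu'/3},\qquad \Pr[Y\le\mu/2]\le e^{-\mu/8}.$$

**A simple case.** If $\alpha n<a\Lambda$, every user can probe all objects in one stage within the bound (1). In Sections 3 and 4 we therefore assume $\alpha n\ge a\Lambda$. There we also assume that $\alpha n$ is an integer. Rounding it up leaves the prevalent users unchanged and changes $\alpha$ by a factor of less than 2.

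## 3 Algorithm R: Exact reconstruction in few stages

Algorithm **R** takes a set $X$ of objects and finds fewer than $\ell$ of them whose grades determine every widely shared taste on $X$.

**Tool: Committees and keys.** A *committee* with integer parameter $t$ has $4\ell t$ seats, each vacant or held by a user. To *ask* a committee an object is to have all its seat holders probe that object. Over its lifetime a committee is asked a sequence of distinct objects $j_1,j_2,\dots$. Each stage appends a batch to the sequence, omitting objects that were already asked.

A string $\sigma\in\{0,1\}^x$ is *popular* if at least $4t$ seats answered $\sigma$ on $j_1,\dots,j_x$. The object $j_x$ is a *key* of the committee if $\sigma0$ and $\sigma1$ are both popular for some $\sigma$ of length $x-1$. The committee *supports* a vector $v$ if at least $4t$ of its seats are held by honest users who agree with $v$ on everything it is asked.

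**Lemma 1.** *A committee never loses a key and always has fewer than $\ell$ keys. If it supports $v$, then the values of $v$ on all objects asked so far can be computed from the billboard and the values of $v$ on the current keys.*

**Proof:** Whether $j_x$ is a key depends only on the answers to $j_1,\dots,j_x$, so keys persist. The popular strings are closed under prefixes, and so form a binary tree. Distinct leaves correspond to disjoint sets of at least $4t$ seats. Hence there are at most $\ell$ leaves, fewer than $\ell$ branching nodes, and fewer than $\ell$ keys.

Two popular strings of equal length first differ at a key. So at most one popular string of full length has prescribed values on the keys. If $v$ is supported, its restriction to the asked objects is popular, and is therefore identified by its values on the keys. ∎

We call this computation the *decoder* of the committee. It returns zeros if no popular string fits.

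**Tool: Seating.** To *seat* a collection of committees with $\Sigma$ seats in total, go through the seats in order and draw a uniformly random user for each, independently. A user is *full* once she holds $16\lceil\Sigma/n\rceil$ seats. If the drawn user is already full, the seat stays vacant. If each committee is asked at most $x$ objects, then each user makes

$$O(\Sigma x/n+x) \tag{3}$$

probes on their behalf.

**Lemma 2.** *Before seating, fix a set $C$ of $\alpha n$ users, and for each committee $g$ a set $C_g\subseteq C$ with $|C_g|\ge\alpha n/2$. Call $g$ weak if members of $C_g$ hold fewer than $4t$ of its seats. The seating can be coupled with a random set $\mathcal W$, containing each committee independently with probability at most $e^{-t}$, so that with probability at least $1-e^{-\alpha n}$ all weak committees are in $\mathcal W$.*

**Proof:** Let $\mu=\alpha n\lceil\Sigma/n\rceil$. The expected number of draws from $C$ is at most $\mu$. So there are fewer than $4\mu$ such draws, except with probability $(e/4)^{4\mu}\le e^{-\alpha n}$. When there are fewer than $4\mu$, at most $\alpha n/4$ members of $C$ ever become full.

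Mark a seat of $g$ if it goes to a member of $C_g$, or if more than $\alpha n/4$ members of $C$ are full just before its draw. Given any history, a seat is marked with probability at least $\alpha/4$. The marks therefore dominate independent Bernoulli$(\alpha/4)$ variables, one per seat. Put $g$ in $\mathcal W$ if its variables sum to less than $4t$. That sum has mean $\alpha\ell t\ge8t$, so this happens with probability at most $e^{-t}$. If at most $\alpha n/4$ members of $C$ become full, every marked seat of $g$ is held by a member of $C_g$, and so every weak committee is in $\mathcal W$. ∎

**Algorithm description.** Algorithm **R** takes fresh committees from a pool that was seated in advance. Step 2 is the familiar recursion, with fan-in $\lambda$, and is used when it is short. Step 3 is the ring.

> **Algorithm 1: R**$(X)$
>
> 1. If $X=\emptyset$, return $\emptyset$. Let $c_0=\lceil|X|/w\rceil$ and $\rho=\lceil\log_\lambda c_0\rceil$.
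> 2. If $\rho<\ell$, set $Y\leftarrow X$, run the following stage $\rho+1$ times, and return $Y$.
>    - Cut $Y$ into $\lceil|Y|/w\rceil$ chunks of size at most $w$. Ask a fresh committee each chunk, and replace $Y$ by the union of their keys.
> 3. Otherwise, cut $X$ into $c_0$ chunks of size at most $w$ and ask a fresh committee each chunk. Place these committees on a directed cycle, and repeat the following stage.
>    - (3a) Ask each committee on the cycle the keys that its successor had at the start of the stage.
>    - (3b) If no committee gained a key, return the keys of any one committee on the cycle.
>    - (3c) Otherwise, splice out of the cycle all committees that gained no key.

A cycle may consist of one committee, which is then its own successor.

**Analysis.** Say that $Y$ *determines* $Y'$ if the billboard yields a map that sends $v|_Y$ to $v|_{Y'}$ for every $v$ supported by all committees in the pool. This relation is transitive and respects unions. The next lemma holds whatever answers are given.

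**Lemma 3.** *Let $|X|\le s$, where $s\ge1$. Then $\mathbf R(X)$ returns a set $T\subseteq X$ that determines $X$ and has $|T|<\ell$. It uses at most $3\lceil s/w\rceil$ committees, asks each at most $\min\{s,2w\}$ objects, and takes at most $1+\min\{\ell,\lceil\log_\lambda\lceil s/w\rceil\rceil\}$ stages.*

**Proof:** In Step 2, each new $Y$ determines the previous one, by Lemma 1. Each chunk contributes fewer than $\ell=w/\lambda$ keys. So iteration $x=0,\dots,\rho$ has at most $\lceil c_0/\lambda^x\rceil$ chunks. The last iteration has at most one chunk, which gives $|T|<\ell$. The number of committees is at most $2c_0+\rho+1\le3c_0$.

For Step 3, we claim that the union of the keys on the cycle always determines $X$. Initially this holds by Lemma 1. Consider one iteration. Let $T_g$ and $T'_g$ be the keys of $g$ before and after it, and let $g^+$ be the successor of $g$. Then $T'_g$ contains $T_g$ and, by Lemma 1, determines $T_{g^+}$. In particular,

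$$\text{if $g$ gains no key, then $T_g$ determines $T_{g^+}$.} \tag{4}$$

If no committee gains a key, applying (4) around the cycle shows that any one $T_g$ determines all the others, and hence $X$. Otherwise, let $g'$ be a committee that is spliced out, and let $g$ be the nearest surviving committee before it. Then $T'_g$ determines $T_{g^+}$, and (4) carries this forward to $T_{g'}$. This proves the claim and the correctness of the returned set.

A committee that survives $x$ iterations has at least $x$ keys. By Lemma 1, the loop ends within $\ell$ iterations. Each committee is asked at most $w+\ell^2$ objects, all in $X$. This is at most $2w$, because $\ell\le\rho\le\Lambda\le\lambda$ in Step 3. In both branches the number of stages is at most $1+\min\{\ell,\rho\}$. ∎

The map from $T$ to $X$ is a composition of decoders, so it can be evaluated in polynomial time. When counting probes we use

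$$\lceil s/w\rceil\cdot\min\{s,2w\}\le4s. \tag{5}$$

**Theorem 1.** *With any number of dishonest users, the tastes of all $(\alpha,0)$-prevalent users can w.h.p. be reconstructed exactly, in polynomial time, with probe complexity (1) and at most $2+\min\{\ell,\lceil\log_\lambda\lceil m/w\rceil\rceil\}$ stages.*

**Proof:** Seat $3\lceil m/w\rceil$ committees with $t=a\Lambda$ and run $\mathbf R(O)$. In one more stage, every user probes the returned set and applies the map of Lemma 3.

For a prevalent user $i$, apply Lemma 2 with every $C_g$ equal to a set $C$ of $\alpha n$ honest users with taste $A_i$. Except with probability $(3m+1)e^{-a\Lambda}$, all committees support $A_i$, and the output for $i$ is $A_i$. Take a union bound over $i$. The probe bound follows from (3) and (5). ∎

## 4 Algorithm M: Arbitrary distance

The ring is fragile, since one wrong value may propagate around the whole cycle. For $D\ge1$ we therefore run many copies of **R** in parallel, on sets so small that on most of them a prevalent user agrees exactly with half of her neighbors. We then combine the copies in at most two further stages.

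**Tool: Partitions that spread errors.** We need the following standard property of random partitions. Cells of different partitions are regarded as distinct, and cells may be empty.

**Lemma 4.** *Let $U$ be a set of size $u\ge1$. Let $\Delta,J\ge1$ and $y\ge32$ be integers with $y^J\ge(u/\Delta)^{16}$. One can draw $J$ partitions of $U$, each into $2y\Delta$ cells of size at most $\lceil u/(y\Delta)\rceil$, so that the following holds with probability at least $1-y^{-J\Delta}$. For every family of at most $J\Delta$ cells, fewer than $16\Delta$ elements lie in $J/2$ or more cells of the family.*

**Proof:** For each partition, throw the elements independently and uniformly into $y\Delta$ classes. Fix a family of $J\Delta$ classes. The number of them containing a given element has mean $J/y$. It is at least $J/2$ with probability at most $(2e/y)^{J/2}\le y^{-J/4}$, independently for different elements. So the property fails for classes with probability at most

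$$\binom{Jy\Delta}{J\Delta}\binom{u}{16\Delta}y^{-4J\Delta}\le(ey)^{J\Delta}(u/\Delta)^{16\Delta}y^{-4J\Delta}\le y^{-J\Delta}.$$

Now cut each class into as few cells of size at most $\lceil u/(y\Delta)\rceil$ as possible. This gives at most $2y\Delta$ cells per partition, which we pad with empty cells. Any $J\Delta$ cells lie inside at most $J\Delta$ classes, so the property is preserved. ∎

**Algorithm description.** Let $\Delta=2^{10}D$. We may assume $\Delta\le m$, since otherwise any output is accurate enough. Let $h$ be the least integer with $h\ge5$ and $h2^h\ell\Delta\ge m$. Put

$$y=2^h,\quad J=\lceil a\Lambda/h\rceil,\quad K=7h,\quad d=KJD,\quad \varepsilon=2^{-12},\quad N=d/\varepsilon .$$

We apply Lemma 4 twice.

- Apply it to $O$ with parameters $(\Delta,y,J)$. This is allowed because $y^J\ge2^{a\Lambda}\ge m^{16}$. The resulting $2^{11}yJD$ cells are called *blocks*. Each has at most $b=\lceil m/(y\Delta)\rceil$ objects.
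- Apply it to the set of all blocks, with $(64JD,32,K)$ in place of $(\Delta,y,J)$. This is allowed because $32^K=y^{35}\ge(32y)^{16}$. The resulting $N$ cells are called *parts*. Each consists of at most $y$ blocks.

Both applications succeed w.h.p., and we assume that they do. They give:

- **(P1)** For any set of at most $64d$ parts, fewer than $J\Delta$ blocks lie in $K/2$ or more of them.
- **(P2)** For any set of at most $J\Delta$ blocks, fewer than $16\Delta$ objects lie in $J/2$ or more of them.

The *objects of a part* are the objects in its blocks. Every object belongs to at most $KJ$ parts. The reason for having two levels is that the work of compressing a block to its keys is shared by the $K$ parts containing it.

> **Algorithm 2: M.** All committees have parameter $t=4h$.
>
> 1. Seat one committee per block, and ask it the objects of its block.
> 2. For each part $p$, let $X_p$ be the union of the keys of its blocks' committees. Thus $|X_p|\le s:=y\min\{\ell,b\}$. In one new seating, provide $3\lceil s/w\rceil$ committees per part. Compute all the sets $T_p=\mathbf R(X_p)$ in parallel.
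> 3. Run Procedure **G**, or Procedure **G′** if users may be dishonest. This gives each user $i$ an estimate $\hat z_i(p)$ of $A_i|_{T_p}$ for every part $p$.
> 4. Compute the output for user $i$ as follows.
>    - (4a) For each part $p$, extend $\hat z_i(p)$ to $X_p$ by Lemma 3. Then use the decoders of Step 1 to obtain a string for each block of $p$.
>    - (4b) For each block, adopt the string proposed by more than half of its $K$ parts, or zeros if there is none.
>    - (4c) For each object, output the majority value over its $J$ blocks.

It remains to specify Step 3. For an honest user $i$, call $z_i(p)=A_i|_{T_p}$ her *label* on $p$. To *evaluate* $p$ is to probe $T_p$. A *word* assigns a label to each part. The distance between two words is the number of parts on which they differ. Let $q=a\Lambda/\varepsilon$. All draws below are uniform and independent, and are made at the start of their stage.

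> **Procedure G** (one stage)
>
> 1. Draw $q$ parts, which all users evaluate. Also draw an ordered list of $2\ell$ *reporters* from $P$ for each part, who evaluate that part. Abort before probing if some user is drawn more than $12\ell N/n+a\Lambda$ times.
> 2. User $i$ *trusts* those users whose labels differ from hers on at most $2\varepsilon q$ of the $q$ common draws.
> 3. Let $\hat z_i(p)$ be the label of the first reporter of $p$ whom $i$ trusts, or zeros if there is none.

> **Procedure G′** (two stages)
>
> 1. For each user separately, draw $Q=q+\lceil2N/(\varepsilon\alpha^2n)\rceil$ parts, which she evaluates. She *endorses* a word if her answers differ from it on at most $2\varepsilon Q$ of her draws.
> 2. Among the words endorsed by at least $\alpha n$ users, choose a maximal family $Z$ with pairwise distances at least $8d$.
> 3. Draw $q$ new parts, which all users evaluate. Let $\hat z_i$ be a word of $Z$ that differs from the answers of $i$ on the fewest of these draws. (It is arbitrary if $Z=\emptyset$.)

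**Analysis.** We first record the sizes of the parameters.

**Lemma 5.** *We have $d\ge a\Lambda$, $Jh=O(\Lambda)$, $N=O(\Lambda D)$, $b\le\ell h$, $y\le\max\{32,\alpha m/D\}$, $y\Delta b=O(m)$, and $Nsh=O(\Lambda m)$.*

**Proof:** The first four claims follow from the definitions and from $h\le\max\{5,\Lambda\}$.

If $h=5$, then $y=32$ and $y\Delta b\le m+32\Delta\le33m$, and also $h\Delta s\le5y\Delta b=O(m)$. If $h>5$, minimality gives $(h-1)2^{h-1}\ell\Delta<m$, and so $hy\ell\Delta\le3m$. This bounds both $y\Delta b$ and $h\Delta s$ by $3m$, and gives $y\le\alpha m/D$. In either case $Nsh=O(\Lambda\cdot h\Delta s)=O(\Lambda m)$. ∎

Fix a prevalent user $i$ and a set $C$ of $\alpha n$ honest users within distance $D$ of her. A member of $C$ disagrees with $i$ on objects of at most $KJD=d$ parts. In particular, her word is within distance $d$ of $z_i$, whatever the sets $T_p$ turn out to be.

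Call a part $p$ *sound* if Step 4a, applied to the true label $z_i(p)$, returns $A_i|_B$ for every block $B$ of $p$.

**Lemma 6.** *W.h.p., at most $4d$ parts are unsound, regardless of the answers of dishonest users.*

**Proof:** Call a block or a part *calm* if at least half of $C$ agrees with $i$ on all its objects. Counting the pairs of a member of $C$ and a part on which she disagrees with $i$ shows that at most $2d$ parts are not calm. All blocks of a calm part are calm.

For a committee $g$ assigned to a calm block or part, let $C_g$ consist of the members of $C$ who agree with $i$ on all its objects. For other committees let $C_g=C$. These sets are determined before the seatings, so Lemma 2 applies to each seating, with $e^{-t}\le y^{-5}$. We discard its two exceptional events, each of probability at most $e^{-a\Lambda}$.

The probability that at least $JD$ of the $2^{11}yJD$ block committees lie in $\mathcal W$ is at most

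$$(e\,2^{11}y^{-4})^{JD}\le y^{-JD}\le2^{-a\Lambda}.$$

So w.h.p. at most $KJD=d$ parts contain a block with a weak committee.

Each part has at most $3y$ committees in Step 2, and different parts have different committees. The probability that at least $d$ parts have one in $\mathcal W$ is at most

$$(3e\,2^{12}y^{-4})^d\le2^{-d}\le2^{-a\Lambda}.$$

Thus, with at most $4d$ exceptions, a part is calm and neither it nor any of its blocks has a weak committee. All these committees support $A_i$, so the part is sound by Lemmas 1 and 3. ∎

For the next two lemmas, condition on the outcome of Steps 1 and 2. This fixes the words of all honest users. Let $W$ be a fixed set of parts, and let $Y$ count how many of $q'\ge q$ independent draws fall in $W$. For $x\ge1$, the Chernoff bounds give

$$\begin{aligned}|W|\le xd&\implies\Pr[Y>2x\varepsilon q']\le e^{-x\varepsilon q'/3},\\ |W|\ge xd&\implies\Pr[Y\le x\varepsilon q'/2]\le e^{-x\varepsilon q'/8}.\end{aligned} \tag{6}$$

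Note that $\varepsilon q'\ge a\Lambda$.

**Lemma 7.** *If all users are honest, then w.h.p. Procedure **G** returns a word $\hat z_i$ within distance $10d$ of $z_i$.*

**Proof:** Each user is drawn as a reporter $2\ell N/n$ times in expectation. By the first Chernoff bound, the procedure aborts with probability at most $n2^{-a\Lambda}$. It therefore suffices to analyze it without the abort rule.

Let $\Gamma$ be the set of users trusted by $i$. By (6) with $x=1$ and $x=4$, w.h.p. $C\subseteq\Gamma$ and every member of $\Gamma$ has a word within distance $4d$ of $z_i$. Fix common draws for which this holds.

A part has no trusted reporter with probability at most $(1-\alpha)^{2\ell}\le e^{-16}<\varepsilon$. If it has one, the first is uniformly distributed in $\Gamma$. So the expected number of wrong labels is at most $\varepsilon N+4d=5d$. The lists are independent, and hence this number exceeds $10d$ with probability at most $e^{-5d/3}$. ∎

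**Lemma 8.** *With any number of dishonest users, w.h.p. Procedure **G′** returns a word $\hat z_i$ within distance $32d$ of $z_i$.*

**Proof:** By (6) with $x=1$, w.h.p. every member of $C$ endorses $z_i$. By maximality, $Z$ then contains a word within distance $8d$ of $z_i$.

We next show that $Z$ is small. Say that a user *misses* a set $W$ of parts if at most $4\varepsilon Q$ of her draws fall in $W$. If $|W|\ge8d$, this has probability at most $e^{-\varepsilon Q}$, independently for different users. Let $\nu=\lceil\alpha^2n/2\rceil$, so that $\varepsilon Q\ge a\Lambda+N/\nu$. The probability that some $W$ with $|W|\ge8d$ is missed by $\nu$ users is at most

$$2^Nn^\nu e^{-\varepsilon Q\nu}\le(ne^{-a\Lambda})^\nu .$$

Assume that this does not happen. This event concerns only the draws, and not the answers.

A user who endorses two words misses the set on which they differ. So two distinct words of $Z$ have fewer than $\alpha^2n/2$ common endorsers. If $Z$ contained $f=\lceil2/\alpha\rceil$ words, the number of users endorsing at least one of them would be at least

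$$f\alpha n-\binom f2\frac{\alpha^2n}2=f\alpha n\Big(1-\frac{(f-1)\alpha}4\Big)>n,$$

which is impossible. Hence $|Z|<\lceil2/\alpha\rceil$.

The last $q$ draws are made after $Z$ is fixed. Apply (6) with $x=8$ and $x=32$, and take a union bound over $Z$. W.h.p., the word within distance $8d$ of $z_i$ differs from $z_i$ on at most $16\varepsilon q$ draws, while every word of $Z$ at distance at least $32d$ differs on more than $16\varepsilon q$ draws. ∎

We can now state the main result.

**Theorem 2.** *Let $0<\alpha\le1$, and let $D\ge0$ and $\lambda\ge\log(m+n)$ be integers.*

*(a) If all users are honest, there is a polynomial-time algorithm that w.h.p. estimates the taste of every $(\alpha,D)$-prevalent user with at most $2^{14}D$ errors. Its probe complexity is bounded by (1). Its number of stages is bounded by (2), and is at most $\lceil8/\alpha\rceil+4$.*

*(b) With any number of dishonest users and unrestricted local computation, the same accuracy and stage bounds are achieved with*

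$$O\Big(\frac{\min\{D/\alpha,\,m\}\,\log(m+n)}{\alpha^2n}\Big)$$

*additional probes per user. This term is absorbed by (1) if $D\le\alpha^2\max\{m,n\}$ or if $\alpha$ is constant.*

**Proof:** For $D=0$ use Theorem 1. For $D\ge1$ use Algorithm **M**.

*Accuracy.* By Lemmas 6–8, w.h.p. at most $4d+32d\le64d$ parts are unsound or receive a wrong label. Every other part proposes the correct string for each of its blocks. By (P1), Step 4b errs on fewer than $J\Delta$ blocks. By (P2), Step 4c errs on fewer than $16\Delta=2^{14}D$ objects. A union bound covers all prevalent users.

*Stages.* By Lemma 3, and since $\lceil s/w\rceil\le y$, there are at most $4+\min\{\ell,\lceil\log_\lambda y\rceil\}$ stages. The bound on $y$ in Lemma 5 gives (2).

*Probes.* We use Lemma 5 throughout. By (3), Step 1 costs each user

$$O(Jy\Delta\cdot\ell h\cdot b/n+b)=O(\ell\Lambda m/n+\ell\Lambda).$$

By (3) and (5), Step 2 costs

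$$O(Ns\,\ell h/n+w)=O(\ell\Lambda m/n+\ell\lambda).$$

Evaluating a part takes at most $\tau=\min\{\ell,s\}$ probes, and $N\tau=O(\Lambda\min\{\ell D,m\})$. Procedure **G** costs $O(\ell N\tau/n+\ell\Lambda)$, which is within (1). Procedure **G′** costs $(Q+q)\tau=O(\ell^2N\tau/n+\ell\Lambda)$, which gives (b).

The only step that is not polynomial-time is the choice of $Z$ in **G′**. ∎

## 5 A lower bound on the number of stages

In this section we allow algorithms more freedom: within a stage, a user's next probe may depend on her own answers in that stage. The dishonest users in our construction need not read the billboard. They conceal the honest taste inside a shrinking sequence of sets, of which each stage exposes only the next one.

**Theorem 3.** *Let $\alpha\le1/4$ and $\alpha n\ge12$, and let $k\ge1/\alpha$ and $E\ge0$ be integers. Consider an algorithm with probe complexity $k$ and at most $r$ stages. Suppose that, for every instance and every behavior of the dishonest users, with probability at least $1/2$ it makes at most $E$ errors for each $(\alpha,0)$-prevalent user. Then*

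$$r>\frac{\log\big(\alpha m/(21(E+1))\big)}{\log G},\qquad\text{where } L=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\quad G=\Big\lceil\frac{2ek}L(20n)^{1/L}\Big\rceil .$$

*Here $\log G=O(\log(2\alpha k)+\alpha\log n)$.*

**Proof:** The estimate of $\log G$ follows from $L\ge1/(4\alpha)$. Suppose that the bound on $r$ fails, and put $m_0=\lceil20/\alpha\rceil\le21/\alpha$. Then we can form $m_0G^r$ disjoint *bundles* of $E+1$ objects each.

Let $S_0$ be the set of all bundles. For $x=1,\dots,r$, let $S_x$ be a uniformly random subset of $S_{x-1}$ of size $m_0G^{r-x}$. Let $\beta$ be a uniformly random bundle of $S_r$.

All users will answer 0 outside the bundles. They will also repeat their earlier answer when they return to a bundle. So only a user's first probe to each bundle matters. Call such a probe *live* if it is made in stage $x$ and the bundle lies in $S_x$. We compare two experiments. In both, different users make their random choices independently.

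- *Real experiment.* Each user is honest with probability $1/L$, and then her taste is the indicator vector of $\beta$. Otherwise she draws $\theta$ uniformly from $\{1,\dots,L-1\}$. She answers 1 on her $\theta$-th live probe among those outside $\beta$, and 0 on all other first probes.
- *Ideal experiment.* Each user draws $\theta$ uniformly from $\{1,\dots,L\}$. She answers 1 on her $\theta$-th live probe, and 0 on all other first probes.

Call a transcript *light* if every user makes fewer than $L$ live probes.

*Light transcripts are equally likely in the two experiments.* Fix the algorithm's coins, the sets $S_x$, and $\beta$. Probes are then determined by earlier answers. A transcript that is consistent with the algorithm occurs exactly when each user's random choice produces her recorded answers to her recorded probes. Its probability is therefore a product over the users.

Consider a fixed probe sequence with fewer than $L$ live probes. In both experiments at most one first probe is answered 1, and that probe is live. In the ideal experiment, a given live probe is the one answered 1 with probability $1/L$. In the real experiment, a first probe to $\beta$ is always live and is answered 1 with probability $1/L$. Any other live probe is answered 1 with probability $(1-\frac1L)\frac1{L-1}=\frac1L$. The all-zero answer has the remaining probability in both. So the two products agree factor by factor.

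*The ideal transcript is light with probability at least $19/20$.* Fix the coins, all the values $\theta$, and one user. The billboard before stage $x$ is determined by $S_0,\dots,S_{x-1}$. Given these sets, $S_x$ is a uniform subset of $S_{x-1}$ of the prescribed size. During stage $x$, reveal membership in $S_x$ one probe of this user at a time, and reveal all of $S_x$ when the stage ends.

Since $|S_{x-1}|\ge m_0G\ge2k$, each first probe is live with conditional probability at most $|S_x|/(|S_{x-1}|-k)\le2/G$. So the user makes $L$ or more live probes in the entire execution with probability at most

$$\binom kL\Big(\frac2G\Big)^L\le\Big(\frac{2ek}{GL}\Big)^L\le\frac1{20n}.$$

Take a union bound over the users.

*Conclusion.* Let $\mathcal E$ be the event that at least $\alpha n$ outputs are within distance $E$ of the indicator vector of $\beta$. Indicator vectors of distinct bundles are at distance $2E+2$. So for fixed outputs, at most $1/\alpha$ choices of $\beta$ satisfy $\mathcal E$.

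In the ideal experiment, $\beta$ is uniform in $S_r$ given the coins, the sets $S_x$ and the transcript. There $\Pr[\mathcal E]\le1/(\alpha m_0)\le1/20$. By the two preceding claims, the experiments are within total variation distance $1/20$. Hence $\Pr[\mathcal E]\le1/10$ in the real experiment.

On the other hand, the expected number of honest users in the real experiment is $n/L\ge2\alpha n$. With probability at least $1-e^{-\alpha n/4}>19/20$ there are at least $\alpha n$ of them, and then all of them are $(\alpha,0)$-prevalent. The guarantee of the algorithm gives $\Pr[\mathcal E]\ge19/40$, a contradiction. ∎

An $(\alpha,0)$-prevalent user is $(\alpha,D)$-prevalent for every $D$. So Theorem 3 applies to the task solved in Theorem 2(b).

**Corollary 1.** *Fix $\gamma>0$, and let $m=n$ be sufficiently large. Suppose that $\alpha\le1/4$, $D\le\alpha^2n$ and $\alpha n/(D+1)\ge n^\gamma$. Let $\frac{c'}\alpha\log n\le k\le n$, where $c'$ is a sufficiently large constant. With dishonest users allowed, the least number of stages in which $k$ probes per user give all $(\alpha,D)$-prevalent users at most $2^{14}D$ errors w.h.p. is*

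$$\Theta\Big(\min\Big\{\frac1\alpha,\ \frac{\log n}{\log(\alpha k)}\Big\}\Big).$$

**Proof:** For the upper bound, apply Theorem 2(b) with $\lambda=\Theta(\alpha k)$. For the lower bound, Theorem 3 with $E=2^{14}D$ gives $r=\Omega\big(\log n/(\log(\alpha k)+\alpha\log n)\big)$, which has the stated order. ∎
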